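# Element Aggregation with Nearly Optimal Regret for High-Dimensional Gaussian Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thresholding, linear shrinkage and the pooling of similar entries all estimate a correlation matrix $R$ by applying one function to every sample correlation. We determine, up to logarithms, the cost of learning the best such function. Assume $n$ Gaussian observations in dimension $p$, correlations bounded away from $\pm1$, and $n\ge C\log(np)$. An estimator with no tuning parameter then has squared Frobenius risk within $CK\|R\|^2\log^5(np)/n$ of the best measurable entrywise rule. Here $K$ counts the clusters of entries and is always $O(\sqrt n)$. The bound is a total over all entries, and it needs no sparsity, separation or block pattern. It is minimax optimal up to logarithms over matrices with $\|R\|\le\Lambda$, for $K,\Lambda\ge2$ and $p\ge K\Lambda$. The proof rests on a new variance inequality for arbitrary functions of sample correlations. For small, independently drawn correlations, the estimator also attains the Bayes risk among all estimators, up to a factor $1+o(1)$ and the same remainder. A second, computationally expensive estimator satisfies an operator-norm oracle inequality with factor 3, against rules that use a fixed fraction of the sample.

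**Keywords:** correlation matrix; element aggregation; compound decision; empirical Bayes; high dimensionality

**MSC:** 62H20; 62C12; 62C20

## 1. Introduction

Many estimators of large covariance and correlation matrices act on one entry at a time. Thresholding sets small entries to zero [1,2], linear shrinkage pulls them toward a target [3], and the constant correlation model gives them a common value [4]. Each method suits one shape of the histogram of the true entries.

Motivated by stock correlations, which cluster around a few nonzero values, Yang [5] proposed element aggregation (ELA). It replaces each sample entry by the average of the entries close to it. Its aim is to treat sparse and non-sparse matrices alike, at a price set by the number of distinct values rather than by the dimension. The general theorem of [5] requires gaps of larger order than $\sqrt{\log(p\vee n)/n}$ between the values, so that every entry can be classified correctly.

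Without such gaps, the clusters cannot in general be recovered. One can still ask for the accuracy of the best entrywise rule, chosen by an oracle who knows the true matrix. The excess risk over this oracle is the *regret* in Robbins' compound decision problem [6]. We show that the regret obeys the principle proposed in [5], with no separation condition. Under the assumptions in the abstract, its worst-case order is

$$K\|R\|^2/n$$

up to logarithms. For comparison, the risk of the sample correlation matrix is of order $p^2/n$.

For independent normal means, the nonparametric maximum likelihood estimator (NPMLE) of the prior [7] has nearly parametric regret [8], and Chen and Wu [9] obtained sharp rates. Dey and Stephens [10] applied empirical Bayes shrinkage to Fisher-transformed correlations. Xin and Zhao [11] cast covariance estimation as a compound decision problem and fitted the prior by pairwise likelihood. Our estimator is a scale-invariant version of theirs, and we claim no novelty for that idea. To our knowledge, no regret bound was known for these matrix procedures.

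The closest theory is recent. Han and Zhang [12] analyze the NPMLE for a correlated, exactly Gaussian vector with independent random means. They show that the sample size is effectively divided by the norm of the noise correlation matrix, and they describe parallel work based on a variance inequality for Gaussian pairs. Chen, Deb and Ignatiadis [13] allow approximately normal observations that are independent or linear in the data, at the price of an approximation term.

Sample correlations fit neither setting. They are about $p^2/2$ nonlinear functions of only $np$ variables, and they are far from jointly Gaussian when $p\gg n$. In our scaling, an approximation term like that of [13] would also sum to $p^2/n^2$. Cross-validation [1,14] avoids the dependence, but it compares with rules fitted on part of the sample. Withholding a fraction $\alpha$ of the data can add order $\alpha p^2/n$ to the risk.

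We therefore work with the exact distributions, using two new tools. The first shows that, for variance calculations, sample correlations behave like independent variables up to a factor $C\|R\|^2$. The second is an exact posterior mean formula for a correlation, with an associated regret inequality.

Section 2 defines the estimator and Section 3 states the results. Sections 4 and 5 give conclusions and open questions. The proofs are in Appendixes A–H.

## 2. Estimation and Implementation for the Correlation Matrix

We observe $n$ independent vectors from $N(0,\Sigma)$ in dimension $p\ge2$. An unknown mean reduces to this case at the cost of one observation. The variances are positive and unknown, and the correlation matrix $R=(\rho_{ij})$ may be singular. Let $X_1,\dots,X_p\in\mathbb R^n$ be the columns of the data matrix, and put

$$r_{ij}=\frac{\langle X_i,X_j\rangle}{|X_i|\,|X_j|}.$$

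The letter $e$ runs over the $N=p(p-1)/2$ pairs $i<j$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

For a measurable $f:[-1,1]\to[-1,1]$, let $R_f$ have unit diagonal and off-diagonal entries $f(r_{ij})$. The oracle risk is

$$\mathrm{Or}(R)=\inf_f E\|R_f-R\|_F^2 .$$

The infimum includes thresholding, shrinkage toward a constant and rounding to cluster centres, each with the best deterministic tuning for $R$.

A sample correlation with population value $\rho$ has Fisher's density [15,16],

$$q_\rho(r)=\frac{n-1}{\pi}(1-\rho^2)^{n/2}\,b(r)\,F(\rho r),\qquad b(r)=(1-r^2)^{(n-3)/2},$$

where

$$F(x)=\int_0^\infty\frac{dw}{(\cosh w-x)^n}=\frac{2^{n-2}}{(n-1)!}\sum_{k\ge0}\Gamma\Big(\frac{n+k}2\Big)^2\frac{(2x)^k}{k!}.\tag{1}$$

For a distribution $H$ on $(-1,1)$, define

$$q_H=\int q_\rho\,dH(\rho),\qquad f_H(r)=E_H[\rho\mid r]=\frac{\int\rho\,q_\rho(r)\,dH(\rho)}{q_H(r)}.$$

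Let $G=N^{-1}\sum_e\delta_{\rho_e}$ be the distribution of the true entries. Then

$$E\|R_f-R\|_F^2=2N\iint(f(r)-\rho)^2q_\rho(r)\,dr\,dG(\rho),$$

so the oracle estimator is $R^*=R_{f_G}$.

### Element Aggregation by Likelihood

Let $\hat G$ maximize the concave function $H\mapsto\sum_e\log q_H(r_e)$, and set

$$\hat R=R_{f_{\hat G}}.\tag{2}$$

By (1), $0<F'(x)/F(x)\le n/(1-x)$. Hence $q_\rho(r)$ decreases as $\rho$ moves away from $[-|r|,|r|]$. A maximizer therefore exists, and its first-order condition gives

$$\operatorname{supp}\hat G\subset\big[-\max_e|r_e|,\ \max_e|r_e|\big],\qquad \sup_{|\rho|<1}\sum_e\frac{q_\rho(r_e)}{q_{\hat G}(r_e)}\le N+1.\tag{3}$$

An exact maximizer satisfies (3) with $N$ in place of $N+1$. Our results hold for every measurable choice of $\hat G$ satisfying (3), so an approximate numerical solution suffices. Projecting $\hat R$ onto the convex set of correlation matrices makes it positive semidefinite without increasing its Frobenius loss.

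## 3. Theoretical Properties

Fix $\gamma\in(0,1)$ and write

$$\lambda=\|R\|,\quad L=\log(np),\quad B=\sqrt{L/n},\quad \varepsilon=(np)^{-10},\quad \Theta=[-1+\gamma/2,\,1-\gamma/2].$$

Positive constants $c,C$ depend only on $\gamma$ unless stated otherwise. With $C_0=C_0(\gamma)$ sufficiently large, our assumption is

$$\max_{i<j}|\rho_{ij}|\le1-\gamma,\qquad n\ge C_0L.\tag{A}$$

Let $K(R)$ be the least number of intervals of length $B$ that cover the off-diagonal entries. It is at most the number of distinct values, and it never exceeds $3/B$.

**Theorem 1.** *Let $n,p\ge2$ and $\max_{i<j}|\rho_{ij}|\le1-\gamma$. For any functions $g_{ij}$ with $Eg_{ij}(r_{ij})^2<\infty$,*

$$\operatorname{Var}\Big(\sum_{i<j}g_{ij}(r_{ij})\Big)\le\frac{40\,\|R\|^2}{\gamma^3}\sum_{i<j}\operatorname{Var}g_{ij}(r_{ij}).$$

The functions need not be smooth, and no relation between $n$ and $p$ is required.

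The next lemma replaces Tweedie's formula for normal means. Put $M_H=q_H/b$. Let $T=\sqrt{\beta_1\beta_2}$, where $\beta_1,\beta_2$ are independent $\mathrm{Beta}(n/2,1/2)$ variables, and let $\kappa=\Gamma(n/2)^2/\{2\Gamma((n+1)/2)^2\}$.

**Lemma 1.** *Let $n\ge8$, and let $H,H_1,H_2$ be distributions on $\Theta$. Then*

$$f_H(r)=\kappa\,\frac{E\,M_H'(Tr)}{M_H(r)}.\tag{4}$$

*With $\bar q=(q_{H_1}+q_{H_2})/2$ and $h=(q_{H_1}-q_{H_2})/(2\bar q)$,*

$$\int(1-h^2)^2(f_{H_1}-f_{H_2})^2\,\bar q\le\frac C{n^2}\int(h')^2\,\bar q.\tag{5}$$

We control the right side of (5) by polynomial approximation and a Bernstein inequality. Chen and Wu [9] introduced this strategy for normal means. Here we need a local version for Fisher's density.

**Lemma 2.** *Let $n\ge C_0L$. There are $\eta=\eta(\gamma)\in(0,1]$ and an integer $d\le CL$ such that the following holds with $\ell=\eta/\sqrt{nL}$. Suppose $H$ is supported on $\Theta$ and $q_H(x)\ge e^{-13L}$. Let $u(r)=E_H[\phi(\rho)\mid r]$, where $|\phi|\le1$. Then:*

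*(a) $E_H[(\rho-x)^2\mid r=x]\le CB^2$.*

*(b) $1/2\le q_H(r)/q_H(x)\le3/2$ for $|r-x|\le2\ell$.*

*(c) Some polynomial $P$ of degree at most $d$ satisfies $|u-P|+|u'-P'|\le\varepsilon$ on $|r-x|\le2\ell$.*

*(d) $\int_{|r-x|\le\ell}(u')^2q_H\le CnL^3\int_{|r-x|\le2\ell}(u^2+\varepsilon^2)q_H$.*

Our main result is the following.

**Theorem 2.** *Under (A), the estimator (2) satisfies*

$$E\|\hat R-R^*\|_F^2+E\Big|\,\|\hat R-R\|_F^2-\|R^*-R\|_F^2\,\Big|\le C\,\frac{K(R)\,\|R\|^2L^5}{n}.$$

*In particular, whatever the values of the entries,*

$$E\|\hat R-R\|_F^2\le\mathrm{Or}(R)+C\,\frac{\|R\|^2L^{9/2}}{\sqrt n}.$$

The norms are not divided by the dimension. If $\|R\|$ is bounded and $\log p=o(n^{1/9})$, the regret summed over all entries tends to zero.

**Corollary 1.** *Assume (A). Suppose the off-diagonal entries take at most $K$ values, at mutual distances at least $\Delta$, in any arrangement. Then*

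$$E\|\hat R-R\|_F^2\le CK\|R\|^2L^5/n+Cnp^2e^{-n\Delta^2/64}.$$

*If $\Delta\ge12B$, then $E\|\hat R-R\|^2/\|R\|^2\le CKL^5/n$.*

For raw stock returns, $\|R\|$ is typically of order $p$. The bound of Theorem 2 is then no smaller than the risk of the sample correlation matrix. It becomes informative once the common factors are removed.

**Corollary 2.** *Suppose we observe $(Y_t,Z_t)$, $1\le t\le n+k+1$, where $Y_t=\mu+\beta Z_t+u_t$ and $Z_t\in\mathbb R^k$. Assume that the design, including the intercept, has full column rank. Assume also that the $u_t$ are i.i.d. centred Gaussian vectors, independent of the factors, whose correlation matrix $R$ satisfies (A). Then Theorem 2 holds with the $r_{ij}$ computed from the least squares residuals.*

A bounded residual spectrum is the usual assumption of an approximate factor model [17]. Residual sparsity is not needed.

The factors $K$, $\|R\|^2$ and $1/n$ in Theorem 2 are all necessary.

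**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K,\Lambda\ge2$ be integers with $K\le c/B$ and $K\Lambda\le p$. Let $\mathcal C$ be the set of covariance matrices for which $\|R\|\le\Lambda$ and $R$ has at most $K$ distinct off-diagonal values, all in $[0,2/3]$. Then*

$$\inf_{\tilde R}\ \sup_{\Sigma\in\mathcal C}\Big\{E\|\tilde R-R\|_F^2-\mathrm{Or}(R)\Big\}\ge c\,\frac{K\Lambda^2}{n},$$

*where the infimum is over all estimators.*

**Remark 1.** The matrices $I+t\mathbf 1\mathbf 1^\top$ with $t=1$ and $t=1+1/(2\sqrt n)$ are $p/(2\sqrt n)$ apart in operator norm. The calculation in Appendix F shows that they cannot be reliably distinguished. The rate $n^{-1/2}$ stated for block matrices in [5, Corollary 3] therefore cannot hold uniformly as an absolute error. Corollary 1 gives a relative version for correlation matrices.

An estimator that uses the positions of the entries may beat the entrywise oracle. The next result shows that it gains nothing to first order when the correlations are small and randomly placed.

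**Theorem 4.** *Fix $A\geq 1$, and let $n\to\infty$ with $L^3/n\to0$. Let $\Pi=\Pi_n$ be distributions on $[-AB,AB]$ such that*

$$p\,\Big|\int\rho\,d\Pi\Big|\le\frac14,\qquad pL\int\rho^2\,d\Pi\to0.$$

*Draw the entries $\rho_e$ independently from $\Pi$, condition on $\|R-I\|\le1/2$, and take $\Sigma=R$. With expectations taken over both $R$ and the data,*

$$E\|\hat R-R\|_F^2\le(1+o(1))\inf_{\tilde R}E\|\tilde R-R\|_F^2+C_A\,L^5/n .$$

*The infimum is over all estimators, including those that know $\Pi$ and the variances.*

These conditions allow dense matrices with centred entries of order $n^{-1/2}$ when $p=o(n/L)$. They also allow sparse matrices with $p\gg n$.

Finally, we consider the operator norm, which is the loss used in [5]. Let $R_f^{(m)}$ denote $R_f$ computed from the first $m$ observations.

**Theorem 5.** *Fix $\alpha\in(0,1/3)$, let $m=n-2\lceil\alpha n\rceil$, and let $C_0$ and $C$ depend on $\gamma$ and $\alpha$. There is an estimator $\tilde R$, depending only on the data, $\gamma$ and $\alpha$, such that under (A)*

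$$E\|\tilde R-R\|\le3\inf_fE\|R_f^{(m)}-R\|+C\|R\|\big(\sqrt t+t\big),\qquad t=\frac{K(R)L^3}{n}.$$

*The infimum is over all measurable $f:[-1,1]\to[-1,1]$.*

This estimator searches over $\exp(O(K(R)L^3))$ candidates, so we do not claim that it is practical.

## 4. Conclusions

For Gaussian data satisfying (A), pooling the entries of a sample correlation matrix does not require the clusters to be identifiable. One concave likelihood problem reproduces the best entrywise rule, with total regret $K\|R\|^2/n$ up to logarithms. In the range of Theorem 3, no estimator improves on this order. The dependence among the sample correlations enters the proof only through Theorem 1.

## 5. Future Work

We have not determined the correct power of the logarithm, or the minimax regret when $K\Lambda>p$. Our proofs use normality, and they do not cover the covariance rules of [11], which also depend on the sample variances. It remains open whether Theorem 5 can be achieved in polynomial time or against the full-sample oracle. We have not studied the estimators numerically.

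## Appendix A. Proof of Theorem 1

We may assume unit variances. Write $X_i=\Xi v_i$, where $\Xi$ is an $n\times p$ standard Gaussian matrix and $v_i$ is the $i$th column of $R^{1/2}$. Let $\|\cdot\|_2$ be the $L^2$ norm, with the Frobenius norm used for random matrices. We need two standard consequences of Hermite expansions [18].

First, if $Z$ lies in the $k$th Wiener chaos of a standard Gaussian vector, then

$$\|\nabla^2Z\|_2^2=k(k-1)\|Z\|_2^2.\tag{A1}$$

Second, let $W_j$ be jointly Gaussian, each standard in $\mathbb R^n$, with $EW_jW_l^\top=Q_{jl}I_n$. For centred, possibly matrix-valued functions $u_j$,

$$\Big\|\sum_ju_j(W_j)\Big\|_2^2\le\|Q\|\sum_j\|u_j(W_j)\|_2^2.\tag{A2}$$

Indeed, a normalized Hermite polynomial of degree $k$, evaluated at $W_j$ and $W_l$, has covariance $Q_{jl}^k$. Different Hermite polynomials are orthogonal, and Schur's inequality gives $\|(Q_{jl}^k)\|\le\|Q\|$ for $k\ge1$.

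Centre each $g_{ij}$, regard it as a function of $(X_i,X_j)$, and put $g_{ji}=g_{ij}$. By approximation we may assume that these functions are bounded.

**Step 1: conditioning on one column.** Let $a_{ij}=E[g_{ij}\mid X_i]$, $\rho=\rho_{ij}$ and $\tau=\rho/\sqrt{1-\rho^2}$. Write $X_j=\rho X_i+\sqrt{1-\rho^2}\,W$, with $W$ independent of $X_i$. By rotation invariance, $a_{ij}=\psi(\tau|X_i|)$, where

$$\psi(t)=E\varphi(W+te_1),\qquad \varphi(w)=g_{ij}(w_1/|w|).$$

Since $\psi'(t)=E[\langle W,e_1\rangle\varphi(W+te_1)]$, we have $\psi'(t)^2\le E\varphi(W+te_1)^2$. The Gaussian Poincaré inequality in $X_i$ gives

$$\|a_{ij}\|_2\le|\tau|\,\|g_{ij}\|_2\le\gamma^{-1}|\rho_{ij}|\,\|g_{ij}\|_2.\tag{A3}$$

**Step 2: the Hessian in one chaos.** Let $g_{ij}^{(k)}$ and $a_{ij}^{(k)}$ be the components in the $k$th chaos. Then $g_{ij}^{(k)}$ is a polynomial in $(X_i,X_j)$, and $a_{ij}^{(k)}=E[g_{ij}^{(k)}\mid X_i]$. Only $k\ge2$ occurs, because $g_{ij}$ is centred and even in $\Xi$. Fix such a $k$, and put

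$$Z_k=\sum_{i<j}g_{ij}^{(k)},\qquad S_k=\sum_{i<j}\|g_{ij}^{(k)}\|_2^2.$$

Let $\mathcal H_{ij}$ be the $2n\times2n$ Hessian of $g_{ij}^{(k)}$ in its two arguments. The covariance matrix of $(X_i,X_j)$ is at least $\gamma I$, so (A1) gives

$$\|\mathcal H_{ij}\|_2^2\le\gamma^{-2}k(k-1)\|g_{ij}^{(k)}\|_2^2.\tag{A4}$$

By the chain rule,

$$\nabla_\Xi^2Z_k=\sum_{i\ne j}v_iv_j^\top\otimes\partial_i\partial_jg_{ij}^{(k)}+\sum_iv_iv_i^\top\otimes A_i,\qquad A_i=\sum_{j\ne i}\partial_i^2g_{ij}^{(k)}.$$

The first sum is the block matrix of mixed derivatives, multiplied on both sides by $R^{1/2}\otimes I_n$. Its squared Frobenius norm is at most $\lambda^2\sum_{i<j}\|\mathcal H_{ij}\|_F^2$. That of the second sum is $\sum_{i,l}\rho_{il}^2\langle A_i,A_l\rangle\le\lambda\sum_i\|A_i\|_F^2$. Hence

$$\|Z_k\|_2^2\le\frac{2\lambda^2}{\gamma^2}S_k+\frac{2\lambda}{k(k-1)}\sum_i\|A_i\|_2^2.\tag{A5}$$

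**Step 3: the diagonal blocks.** Given $X_i$, the standardized residuals of the other columns have a correlation matrix of norm at most $\lambda/\gamma$. Applying (A2) conditionally, and then (A4), we get

$$\sum_i\|A_i-E[A_i\mid X_i]\|_2^2\le\lambda\gamma^{-3}k(k-1)S_k.\tag{A6}$$

Next, differentiate $a_{ij}^{(k)}(x)=Eg_{ij}^{(k)}(x,\rho x+\sqrt{1-\rho^2}\,W)$ twice:

$$\nabla^2a_{ij}^{(k)}=E\big[(\partial_i^2+\rho\,\partial_i\partial_j+\rho\,\partial_j\partial_i+\rho^2\partial_j^2)\,g_{ij}^{(k)}\,\big|\,X_i\big].$$

By (A1) and (A4), $\|E[\partial_i^2g_{ij}^{(k)}\mid X_i]\|_2\le\sqrt{k(k-1)}\,w_{ij}^{(k)}$, where

$$w_{ij}^{(k)}=\|a_{ij}^{(k)}\|_2+2\gamma^{-1}|\rho_{ij}|\,\|g_{ij}^{(k)}\|_2 .$$

Together with (A5) and (A6), this gives

$$\|Z_k\|_2^2\le4\lambda^2\gamma^{-3}S_k+2\lambda\sum_i\Big(\sum_{j\ne i}w_{ij}^{(k)}\Big)^2.\tag{A7}$$

**Step 4: summation.** By (A3), $\{\sum_k(w_{ij}^{(k)})^2\}^{1/2}\le3\gamma^{-1}|\rho_{ij}|\,\|g_{ij}\|_2$. Also $\sum_j\rho_{ij}^2=(R^2)_{ii}\le\lambda$. The Minkowski and Cauchy–Schwarz inequalities give

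$$\sum_k\Big(\sum_{j\ne i}w_{ij}^{(k)}\Big)^2\le9\gamma^{-2}\lambda\sum_{j\ne i}\|g_{ij}\|_2^2.$$

Summing (A7) over $k$ proves the theorem with constant $4\gamma^{-3}+36\gamma^{-2}\le40\gamma^{-3}$. □

## Appendix B. Proof of Lemma 1

Write (1) as $F(x)=\sum c_kx^k$. The moments of the beta distribution give

$$\frac{c_k}{(k+1)c_{k+1}}=\frac{\Gamma((n+k)/2)^2}{2\Gamma((n+k+1)/2)^2}=\kappa\,ET^k.$$

Thus $F(x)=\kappa EF'(Tx)$. Set $x=\rho r$, multiply by $\rho(1-\rho^2)^{n/2}$ and integrate against $H$ to obtain (4).

Log-convexity of $\Gamma$ gives $\kappa\le1/(n-1)$. The same beta moment formula and Stirling's formula give $ET^{-3n/4}\le C$.

Put $M=\bar q/b$. We have

$$|M'|\le CnM,\qquad M(tr)\le t^{-n/2}M(r)\quad(0<t\le1).\tag{A8}$$

The first bound follows from $F'(x)\le nF(x)/(1-x)$. For the second, $F(tx)\le F(x)$ when $x\ge0$. When $x<0$, use (1) and

$$\frac{\cosh w+t|x|}{\cosh w+|x|}\ge\frac{1+t}2\ge\sqrt t .$$

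Apply (4) to $M_{H_1}=(1+h)M$ and $M_{H_2}=(1-h)M$. Taking a linear combination gives

$$\tfrac12\big[(1-h^2)(f_{H_1}-f_{H_2})M\big](r)=\kappa E\big[h'(Tr)M(Tr)+\{h(Tr)-h(r)\}M'(Tr)\big].$$

The right side is at most $\kappa E[YM(Tr)]$ in absolute value, where

$$Y=|h'(Tr)|+Cn\int_T^1|h'(tr)|\,dt.$$

By (A8), $EM(Tr)\le CM(r)$. Cauchy–Schwarz therefore yields

$$\big[(1-h^2)^2(f_{H_1}-f_{H_2})^2\bar q\big](r)\le C\kappa^2E\big[Y^2\,b(r)M(Tr)\big].$$

For $T\le t\le1$, we have $b(r)M(Tr)\le T^{-n/2}\bar q(tr)$, by (A8) and $b(r)\le b(tr)$. Hence

$$\int h'(tr)^2\,b(r)M(Tr)\,dr\le T^{-n/2-1}\int(h')^2\bar q .$$

By Minkowski's inequality, the left side of (5) is at most

$$C\kappa^2\,E\big[\{1+n(1-T)\}^2\,T^{-n/2-1}\big]\int(h')^2\bar q .$$

Finally, $\{1+n(1-T)\}^2\le CT^{-n/8}$ and $n\ge8$, so the expectation is at most $CET^{-3n/4}\le C$. □

## Appendix C. Proof of Lemma 2

Write $q_\rho(r)=\int_0^\infty k_\rho(r,w)\,dw$ according to (1). We have

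$$\cosh w-\rho r\ge(1-\rho r)\cosh^2(w/2),\qquad \frac{(1-\rho^2)(1-r^2)}{(1-\rho r)^2}\le1-\frac{(r-\rho)^2}{4}.$$

For $\rho\in\Theta$, it follows that $k_\rho(r,w)\le Cn\,e^{-n(r-\rho)^2/16}\cosh(w/2)^{-2n}$. In particular,

$$P_\rho(|r-\rho|\ge t)\le Cn\,e^{-nt^2/16}.\tag{A9}$$

Let $E_x$ be expectation over $(\rho,w)$ under the probability measure $k_\rho(x,w)\,dw\,dH(\rho)/q_H(x)$. Put $s=|\rho-x|+\min(w,1)$. The bound on $k_\rho$ gives $E_xe^{cns^2}\le Cn/q_H(x)\le e^{CL}$. By Jensen's inequality with exponent $1/L$,

$$E_x\exp(cs^2/B^2)\le C.\tag{A10}$$

This proves (a). It also shows that $|x|\le1-\gamma/4$ when $C_0$ is large.

For complex $z$ with $|z-x|\le4\ell$,

$$|\partial_z\log k_\rho(z,w)|=\Big|\frac{n\rho}{\cosh w-\rho z}-\frac{(n-3)z}{1-z^2}\Big|\le C(1+ns+n\ell).$$

Thus $\Psi(z)=k_\rho(z,w)/k_\rho(x,w)$ satisfies $|\log\Psi(z)|\le C\eta(1+s/B)$. By (A10), we can choose $\eta$ so that $E_x\sup_z|\Psi(z)-1|\le1/2$. Since $q_H(z)/q_H(x)=E_x\Psi(z)$, part (b) follows.

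Moreover, $u(z)=E_x[\phi\Psi(z)]/E_x\Psi(z)$ is analytic and bounded by 3 on this disc. By Cauchy's estimates, its Taylor polynomial $P$ of degree $d$ satisfies $|u-P|+|u'-P'|\le Cd\,2^{-d}/\ell$ on $|r-x|\le2\ell$. Taking $d=\lceil CL\rceil$ proves (c).

Expansion in Legendre polynomials shows that every polynomial $Q$ of degree at most $d$ satisfies

$$\int_{-1}^1(1-y^2)Q'(y)^2\,dy\le d(d+1)\int_{-1}^1Q(y)^2\,dy.$$

After rescaling, $\int_{|r-x|\le\ell}(P')^2\le Cd^2\ell^{-2}\int_{|r-x|\le2\ell}P^2$. Part (d) now follows from (b), (c) and $d^2\ell^{-2}\le CnL^3$. □

## Appendix D. Proof of Theorem 2

Write $K=K(R)$, $q=q_G$, $\hat q=q_{\hat G}$, $f=f_G$ and $\hat f=f_{\hat G}$. Define $\bar q$ and $h$ as in Lemma 1, with $H_1=G$ and $H_2=\hat G$.

**Step 1: reduction to a finite-dimensional space.** Partition $[-1,1]$ into intervals, called windows, with lengths between $\ell/2$ and $\ell$. Let $U$ be the union of the windows in which $q\ge\varepsilon$ at some point.

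By Lemma 2(a,b), $q\ge\varepsilon/2$ on $U$, and every point of $U$ is within $CB$ of a true entry. So $U\subset\Theta$, and $U$ contains at most $CKB/\ell\le CKL$ windows. The event $\mathcal E$ that all $r_e$ lie in $U$ satisfies

$$P(\mathcal E^c)\le N\int_{U^c}q\le2N\varepsilon .$$

Let $V$ be the space of functions that vanish off $U$ and are polynomials of degree at most $2d$ on each window. It is deterministic, and $\dim V\le CKL^2$. Define

$$\|g\|_q^2=N\int g^2q,\qquad \nu(g)=\sum_eg(r_e)-N\int gq,\qquad \mu(g)=\sum_eg(r_e)\{f(r_e)-\rho_e\}.$$

Both $\nu(g)$ and $\mu(g)$ have mean zero, the second because $f$ is the posterior mean under $G$. For fixed $g\in V$, Theorem 1 and Lemma 2(a) give $E\nu(g)^2\le C\lambda^2\|g\|_q^2$ and

$$E\mu(g)^2\le C\lambda^2N\int g(r)^2\operatorname{Var}_G(\rho\mid r)\,q(r)\,dr\le C\lambda^2B^2\|g\|_q^2.$$

Take an orthonormal basis $(g_a)$ of $V$, and put $\xi^2=1+\sum_a\{\nu(g_a)^2+B^{-2}\mu(g_a)^2\}$. Then, simultaneously for all $g\in V$,

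$$|\nu(g)|\le\xi\|g\|_q,\qquad |\mu(g)|\le B\xi\|g\|_q,\qquad\text{and}\qquad E\xi^2\le C\lambda^2KL^2.\tag{A11}$$

In Steps 2–4 we work on $\mathcal E$. There $\hat G$ is supported on $\Theta$, by (3).

**Step 2: the fitted density.** We use the convexity argument for mixture likelihoods, as in [19]. Put $D=N\int h^2\bar q$. Since $q=(1+h)\bar q$ and $\int h\bar q=0$, we have $N\int hq=D$ and $\|h\|_q^2\le2D$. Integrating (3) against $G$ gives

$$N+1\ge\sum_e\frac{q(r_e)}{\hat q(r_e)}=\sum_e\frac{1+h(r_e)}{1-h(r_e)}\ge N+2\sum_eh(r_e).\tag{A12}$$

Hence $D\le1/2+|\nu(h)|$.

The function $h$ is the posterior mean, under $(G+\hat G)/2$, of the function $d(G-\hat G)/d(G+\hat G)$, which is bounded by 1. Since $\bar q\ge q/2$, Lemma 2(c) gives $P\in V$ with $|h-P|\le\varepsilon$ on $U$. Then $|\nu(h-P)|\le4N\varepsilon\le1/2$. By (A11), $D\le1+\xi(\sqrt{2D}+1)$, and so

$$D\le C\xi^2.$$

**Step 3: the fitted rule.** Apply Lemma 2(d) to $h$ on each window in which $\bar q\ge\varepsilon$ somewhere. The enlarged intervals have bounded overlap. On the other windows $\bar q<\varepsilon$, and

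$$|h'|=\tfrac12(1-h^2)\,\big|M_G'/M_G-M_{\hat G}'/M_{\hat G}\big|\le Cn.$$

Summing gives $N\int(h')^2\bar q\le CnL^3(1+D)$. By (5),

$$N\int(1-h^2)^2(\hat f-f)^2\,\bar q\le CL^3\xi^2/n.\tag{A13}$$

Let $\hat U\subset U$ be the union of the windows that contain some $r_e$. By (A12), $\hat q(r_e)\ge q(r_e)/(N+1)\ge e^{-12L}$. Lemma 2(b) gives $\hat q\ge e^{-13L}$ throughout $\hat U$.

Put $g=(\hat f-f)1_{\hat U}$. By Lemma 2(a), both $f(r)$ and $\hat f(r)$ are within $CB$ of $r$ on $\hat U$. Thus $|g|\le CB$, and consequently $|g|\le(1-h^2)|g|+CB|h|$. By (A13) and Step 2,

$$\|g\|_q^2\le CL^3\xi^2/n.$$

**Step 4: evaluation at the data.** Lemma 2(c) gives $P\in V$, of degree at most $d$ on each window, with $|g-P|\le2\varepsilon$ everywhere. Then $P^2\in V$ and $|P|\le CB$. By (A11),

$$\sum_eP(r_e)^2=\|P\|_q^2+\nu(P^2)\le\|P\|_q^2+CB\xi\|P\|_q,\qquad |\mu(P)|\le B\xi\|P\|_q.$$

Replacing $P$ by $g$ changes the left sides by at most $CN\varepsilon$. Therefore

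$$\sum_eg(r_e)^2+|\mu(g)|\le CL^3\xi^2/n.$$

Now observe that

$$\|\hat R-R^*\|_F^2=2\sum_eg(r_e)^2,\qquad \|\hat R-R\|_F^2-\|R^*-R\|_F^2=2\sum_eg(r_e)^2+4\mu(g).$$

Take expectations and use (A11). The event $\mathcal E^c$ contributes at most $CN^2\varepsilon\le C/n$. This proves the first bound, and the second follows from $K\le3/B$. □

## Appendix E. Proof of Corollaries 1 and 2

For Corollary 1, round each $r_e$ to the nearest true value. This rule errs only if $|r_e-\rho_e|\ge\Delta/2$, so (A9) gives

$$\mathrm{Or}(R)\le Cnp^2e^{-n\Delta^2/64}.\tag{A14}$$

This is at most $C/n$ when $\Delta\ge12B$. Apply Theorem 2 and $\|\cdot\|\le\|\cdot\|_F$.

For Corollary 2, condition on the factors. Express the residuals in an orthonormal basis of the orthogonal complement of the design. This gives $n$ independent centred Gaussian rows with correlation matrix $R$, and it preserves inner products between columns. □

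## Appendix F. Proof of Theorem 3

For $\omega\in\{0,1\}^{K-1}$, let $\Sigma_\omega$ be block diagonal, with blocks

$$I_\Lambda+t_k\mathbf 1\mathbf 1^\top,\qquad t_k=1+\frac kK+\frac{\omega_k}{2\sqrt n},\qquad 1\le k\le K-1,$$

followed by an identity block. For small $c$, we have $K\le\sqrt n$, and (A) holds with $\gamma=1/3$. The correlation in block $k$ is $t_k/(1+t_k)\in[1/2,2/3]$, so $\Sigma_\omega\in\mathcal C$.

The distinct values are at least $1/(18K)$ apart, which is at least $18B$ for small $c$. By (A14), $\mathrm{Or}(R_\omega)\le Cn^{-4}$.

Changing $\omega_k$ from 0 to 1 preserves the eigenvectors. It multiplies one eigenvalue, $1+\Lambda t_k$, by $1+\delta$ with $\delta\le1/(2\sqrt n)$. The Kullback–Leibler divergence between the samples is $\frac n2\{\delta-\log(1+\delta)\}\le1/16$, so their total variation distance is below $1/2$.

The same change moves block $k$ of $R_\omega$ by at least $\Lambda(\Lambda-1)/(324n)$ in squared Frobenius norm. For any estimator, the two risks on this block therefore sum to at least a quarter of that amount. Average over $\omega$ and sum over the blocks, as in Assouad's lemma. The average risk is at least

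$$\frac{(K-1)\Lambda(\Lambda-1)}{2592\,n}.$$

For small $c$, the condition $2\le c/B$ forces $n$ to be large. The oracle risk is then at most half of this quantity. □

## Appendix G. Proof of Theorem 4

Constants here may depend on $A$. Note that $B=o(1/L)$ and $nB^3\to0$. Put

$$v=\int\operatorname{Var}_\Pi(\rho\mid r)\,q_\Pi(r)\,dr.$$

First draw the entries without conditioning. The matrix Bernstein inequality [20] applies to sums of independent centred symmetric $p\times p$ matrices, with norms at most $a$ and total variance of norm at most $\sigma^2$. It bounds the probability that the sum has norm at least $t$ by $2p\exp\{-t^2/(2\sigma^2+2at/3)\}$.

For $R-ER$, both $a=2AB$ and $\sigma^2=p\int\rho^2d\Pi$ are $o(1/L)$. Also $\|ER-I\|\le1/4$. Hence $P(\|R-I\|>1/2)\le\varepsilon$ for large $n$. By the scalar Bernstein inequality, any given row satisfies

$$\sum_{j\ne i}\rho_{ij}^2\le\delta_n:=2p\int\rho^2d\Pi+CLB^2=o(1/L)$$

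with probability at least $1-\varepsilon$.

**Upper bound.** Under the conditioned law, the rule $f_\Pi$ has average risk at most $2Nv/(1-\varepsilon)$. Moreover, $K(R)\le2A+1$ and $\|R\|\le3/2$. Theorem 2 bounds the average risk of $\hat R$ by $(1+o(1))2Nv+CL^5/n$.

**Lower bound.** We may restrict attention to estimators with entries in $[-1,1]$. Removing the conditioning changes the risk by $O(p^2\varepsilon)$, where the data are defined arbitrarily if $R$ is not positive definite. It suffices to show that each entry has Bayes risk at least $(1-o(1))v-C\varepsilon$.

Fix $e=(i,j)$ and reveal every entry except $\rho=\rho_e$. With probability at least $1-3\varepsilon$, the submatrix on the other $p-2$ variables is at least $I/2$, and the revealed off-diagonal parts of rows $i$ and $j$ have squared norms at most $\delta_n$. This event is independent of $\rho$, and we condition on revealed entries in it.

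The law of the other columns does not involve $\rho$. Subtract from columns $i,j$ their known regression on those columns. The residual rows are independent of the other columns and have covariance

$$I-Q+\rho J,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

where $Q$ is known and $\|Q\|\le4\delta_n$. This Schur complement is positive definite for large $n$, and hence so is $R$. After multiplication by $(I-Q)^{-1/2}$, the experiment consists of $n$ draws from $N(0,I+\rho J')$, with $\|J'-J\|=o(1/L)$.

Let $P_\rho$ be its law, $S$ its sample second moment matrix, and $r'$ its sample correlation. Under $P_0$, $r'$ has density $q_0$. Let $\mathcal A=\{\|S-I\|\le A'B\}$, with the constant $A'$ chosen below. Uniformly on $\mathcal A$ and in $|\rho|\le AB$,

$$\log\frac{dP_\rho}{dP_0}=\frac{n\rho}2\operatorname{tr}\{J'(S-I)\}-\frac{n\rho^2}4\operatorname{tr}(J'^2)+O(nB^3)=n\rho r'-\frac{n\rho^2}2+o(1).$$

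The substitution $\cosh w-1=(1-x)t$ in (1) gives

$$F(x)=(1-x)^{-n+1/2}\int_0^\infty\frac{(1+t)^{-n}\,dt}{\sqrt{t\{2+(1-x)t\}}}.$$

Thus $\log\{F(x)/F(0)\}=nx+O(|x|+nx^2)$ for $|x|\le1/2$. For $\rho,r=O(B)$, it follows that

$$\log\{q_\rho(r)/q_0(r)\}=n\rho r-n\rho^2/2+o(1).\tag{A15}$$

The two likelihood ratios therefore agree on $\mathcal A$ up to a factor $1+o(1)$. Every estimator of $\rho$ has Bayes risk at least

$$(1-o(1))\,E_0\Big[1_{\mathcal A}\operatorname{Var}_\Pi(\rho\mid r')\,\frac{q_\Pi(r')}{q_0(r')}\Big].$$

Without the indicator, the expectation equals $v$. By (A15), the indicator removes at most

$$\int_{|r|>(A+14)B}q_\Pi+2e^{A(A+14)L}P_0(\mathcal A^c).$$

The first term is at most $C\varepsilon$ by (A9). For a sufficiently large constant $A'$, so is the second, by chi-square concentration. □

## Appendix H. Proof of Theorem 5

Put $K=K(R)$, $n_2=\lceil\alpha n\rceil$, $n_1=m+n_2$ and $\theta=m/n_1$. The first $n_1$ observations produce a finite list of candidates, and the last $n_2$ select one of them.

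**Step 1: averaging an arbitrary rule.** Fix a measurable $f$. Multiply the first $n_1$ rows of the data on the left by an independent Haar orthogonal matrix. This preserves their law. Compute $R_f^{(m)}$ from the first $m$ rotated rows, and average over the rotation. The result is $R_{\tilde f}^{(n_1)}$, where

$$\tilde f(s)=Ef\big(W_{12}/\sqrt{W_{11}W_{22}}\big),\qquad W=\Gamma_s^{1/2}W_0\Gamma_s^{1/2},\qquad \Gamma_s=\begin{pmatrix}1&s\\s&1\end{pmatrix}.$$

Here $W_0$ has the $2\times2$ matrix beta distribution with parameters $(m/2,n_2/2)$. By Jensen's inequality,

$$E\|R_{\tilde f}^{(n_1)}-R\|\le E\|R_f^{(m)}-R\|.\tag{A16}$$

**Step 2: a finite list.** By the matrix beta density [21, Section 3.3], $W$ has density

$$k_s(W)=c_{m,n_2}\det(W)^{(m-3)/2}\det(\Gamma_s-W)^{(n_2-3)/2}(1-s^2)^{-(n_1-3)/2}$$

on $0\prec W\prec\Gamma_s$. For a unit vector $y$, $y^\top W_0y$ is $\mathrm{Beta}(m/2,n_2/2)$. Its concentration gives $\|W-\theta\Gamma_s\|\le C_1B$ with probability at least $1-\varepsilon$.

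Use the windows of Appendix D. For a window with centre $x\in\Theta$, let $\mathcal W=\{W:\|W-\theta\Gamma_x\|\le(C_1+1)B\}$ and

$$u(z)=\int_{\mathcal W}f\big(W_{12}/\sqrt{W_{11}W_{22}}\big)\,k_z(W)\,dW.$$

For $C_0$ large, $\mathcal W$ lies inside the support of $k_s$ for every $s$ in the window. Hence $|u-\tilde f|\le\varepsilon$ there.

For $W\in\mathcal W$ and complex $|z-x|\le2\ell$, we have $\Gamma_z-W=(1-\theta)\Gamma_z+O(B)$. Since $n_2/(1-\theta)=n_1$, the leading terms cancel in

$$\partial_z\log k_z(W)=\tfrac{n_2-3}2\operatorname{tr}\{(\Gamma_z-W)^{-1}J\}-\tfrac{n_1-3}2\operatorname{tr}(\Gamma_z^{-1}J)=O(nB),$$

with $J$ as in Appendix G. As $nB\ell\le1$, we get $|k_z|\le Ck_x$ on $\mathcal W$. So $u$ is analytic and bounded by $C$ on this disc.

Expand $u$ in powers of $(z-x)/(2\ell)$, truncate at degree $\lceil15L\rceil$, and round the coefficients to multiples of $\varepsilon$. This shows that $\tilde f$ is within $C\varepsilon$, on the window, of one of $e^{CL^2}$ polynomials. The list does not depend on $f$.

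Choose one listed polynomial for each window that contains a sample correlation of the first $n_1$ rows. Apply these polynomials entrywise and clip the values to $[-1,1]$. Let $\mathcal M$ be the set of all matrices, with unit diagonal, obtained in this way.

By (A9) and chi-square concentration, the following holds with probability at least $1-Cp^2\varepsilon$. All correlations from the first $n_1$ rows are within $CB$ of their true values, and the corresponding standard deviations satisfy $|\hat\sigma_i/\sigma_i-1|\le CB$. On this event at most $CKL$ windows are occupied, and their centres lie in $\Theta$. Thus $\log|\mathcal M|\le CKL^3$, and some member of $\mathcal M$ is within $Cp\varepsilon$ of $R_{\tilde f}^{(n_1)}$ in operator norm.

**Step 3: selection.** We use the minimum distance device of Yatracos [22]. For each pair $M,M'\in\mathcal M$, choose a unit vector $y$ with $|y^\top(M-M')y|=\|M-M'\|$. Let $\mathcal Y$ be the set of these vectors. Let $S$ be the second moment matrix of the last $n_2$ rows, after dividing column $i$ by $\hat\sigma_i$. Define

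$$\tilde R\in\arg\min_{M\in\mathcal M}\ \max_{y\in\mathcal Y}|y^\top(M-S)y|.$$

For every $M\in\mathcal M$, we have $\|\tilde R-M\|\le2\max_{y\in\mathcal Y}|y^\top(M-S)y|$. Hence

$$\|\tilde R-R\|\le3\min_{M\in\mathcal M}\|M-R\|+2\max_{y\in\mathcal Y}|y^\top(S-R)y|.$$

Condition on the first $n_1$ rows, in the event of Step 2. Then $S$ has mean $R'$ with $\|R'-R\|\le C\lambda B$, and $y^\top Sy$ is distributed as $(y^\top R'y)\chi^2_{n_2}/n_2$. Since $\log|\mathcal Y|\le CKL^3$, the chi-square tail bound shows that the last maximum has expectation at most $C\lambda(\sqrt t+t)$.

Outside that event, the loss is at most $2p$. Take expectations, use (A16), and take the infimum over $f$. □
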